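# Aperiodic optima and undecidability in persistent monitoring by a group of heterogeneous agents with adjustable speed

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider long-run monitoring of finitely many static nodes by heterogeneous mobile agents. Each agent has its own undirected graph, travel times and scan time, and may travel below its top speed. The objective is either the detection rate of Poisson events or the weighted average idleness. For average idleness, we construct an instance with seven agents and integer data that has an optimal policy but no periodic one: under every optimal policy, one agent visits two nodes with frequencies in the ratio $(3-\sqrt5)/2$. For both objectives, we prove that it is undecidable whether a given periodic policy of seven agents is exactly optimal. This holds for integer data in the case of idleness, and for rational times and constant rates $\lambda$ with algebraic $\mathrm e^{-\lambda}$ in the case of event detection.

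*Keywords:* Multi-agent systems, Persistent monitoring, Periodic policies, Undecidability.

## 1. INTRODUCTION

Mobile sensors make up for incomplete coverage by revisiting points of interest. Rezazadeh and Kia [1] formulate this task for heterogeneous agents that detect Poisson events at the nodes of a graph. They identify the problem as NP-hard and give a greedy policy that collects half of the optimal reward on each receding horizon; see also [2]. For a long mission in an unchanging environment, one might expect that an optimal dispatch settles into a repeating pattern, and that enough computation will find it. We show that both expectations can fail.

We use the model of [1], with a long-run objective and with one change to the dynamics: an agent may take longer than its travel time. We treat the detection reward of [1] and the classical criterion of average idleness [3], with node weights.

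Earlier structural results largely support periodic patrols. For worst-case idleness, a single agent has an optimal periodic walk, even with weights [4, 5]. For identical agents and unweighted nodes, optimality of cyclic patrols was conjectured in [6] and is established in [7]. Periodic policies approximate several worst-case criteria arbitrarily well [8, 9]. Patrolling with deadlines is PSPACE-complete [10], and exponentially saturating rewards in discrete time can be optimized to any accuracy [11].

Outside patrolling, long-run optimization of linearly priced timed automata is decidable [12]. Nonlinear prices make optimal reachability undecidable [13], by a simulation of counter machines in which errors are penalized. We use that general idea, but a monitoring instance offers neither clock tests nor freely designed prices. Balanced aperiodic sequences are known to be optimal when an irrational rate is prescribed [14] or a real parameter is specially tuned [15]. In our example the irrational frequency arises from integer data.

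Our constructions compute with delays. If one agent is late at a node, the next agent to visit it prefers to be somewhat late as well, and it carries this smaller delay to another node. We show that an optimal team can be forced to store, rescale and compare such delays. To our knowledge, neither forced aperiodicity with integer data nor undecidability was known for these objectives on static nodes. Our results concern exact optimality and do not rule out approximation.

## 2. PRELIMINARIES

*Gap costs:* Two consecutive visits to node $i$ at time distance $g$ incur a cost $c_i(g)$. We consider

$$\text{(E)}\quad c_i(g)=\lambda_i g-(1-\mathrm e^{-\lambda_i g}),\qquad\qquad \text{(I)}\quad c_i(g)=w_i g^2/2 .$$

In case (E) we call $w_i=\lambda_i^2$ the weight of the node. We fix $P=100$ and use only rates $\lambda_i\le10^{-4}$. In both cases $c_i$ is convex, $c_i(0)=c_i'(0)=0$, and

$$0.99\,w_i\le c_i''\le w_i\quad\text{on }[0,P].\tag{1}$$

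The next lemma is a quantitative form of the submodularity used in [1].

**Lemma 1.** Let node $i$ be visited every $P$ time units, and insert further visits in chronological order. Put $m_i=c_i(P)-2c_i(P/2)$ and $q(\zeta)=\zeta^2/2600$. Then $2475w_i\le m_i\le2500w_i$. A visit at distance $|\zeta|\le P/2$ from the midpoint of its original gap saves at most $m_i(1-q(\zeta))$. A visit made $\Delta$ after another one saves at most $m_i\Delta/24$.

*Proof.* Splitting a gap into $g$ and $g'$ saves $\int_0^g\!\int_0^{g'}c_i''(s+t)\,\mathrm ds\,\mathrm dt$. This is increasing in $g$ and $g'$, and lies between $0.99w_igg'$ and $w_igg'$. Also, $c_i(50+\zeta)+c_i(50-\zeta)-2c_i(50)\ge0.99w_i\zeta^2$. The claims follow. □

*Fibonacci word:* Infinite binary words are ordered lexicographically. The substitution $\varphi:0\mapsto01,\ 1\mapsto0$ has the fixed point $\mathbf f=01001010\cdots$. Its $k$th letter is $\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor$, where $\alpha=(3-\sqrt5)/2$ [16, Ch. 2]. Hence the first $k$ letters of $0\mathbf f$ contain $\lfloor k\alpha\rfloor$ ones, and those of $1\mathbf f$ contain $\lfloor k\alpha\rfloor+1$.

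*Counter machines:* An instruction of a two-counter machine either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Halting from zero counters is undecidable [17]. We may assume that a machine clears its counters before it halts.

## 3. PROBLEM DEFINITION

### 3.1 Problem setting

Let $\mathcal V$ be a finite set of nodes. Agent $l$ has a scan time $\delta^l>0$ and a connected undirected graph on a subset of $\mathcal V$, with positive symmetric travel times $\tau^l$. As in [1], each node has a self-loop with zero travel time.

A *policy* gives each agent an infinite sequence of visits $(i_k,t_k)$ along a walk in its graph, with

$$t_{k+1}-t_k\ge\delta^l+\tau^l(i_k,i_{k+1}).\tag{2}$$

The passage between consecutive visits is a *leg*, and the right side of (2) is its *length*. In [1], (2) holds with equality. A policy is *periodic* if the visits of all agents repeat with a common period.

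### 3.2 Objective statement

Let $A_i(t)$ be the time since the last visit to node $i$, with $A_i(0)=0$. We minimize

$$J=\limsup_{T\to\infty}\frac{C(T)}T,\qquad C(T)=\sum_{i\in\mathcal V}\int_0^Tc_i'(A_i(t))\,\mathrm dt .$$

A gap $g$ contributes $c_i(g)$ to $C$. In case (I), $J$ is the weighted average idleness. In case (E), the reward $\sum(1-\mathrm e^{-\lambda_ig})$ of [1] collected by time $T$ is within $|\mathcal V|$ of $T\sum_i\lambda_i-C(T)$. Minimizing $J$ therefore maximizes the long-run detection reward. Starting positions do not affect the optimal value.

**Theorem 2.** (Aperiodic optima). There is an instance of (I) with seven agents and integer weights, scan times and travel times that has an optimal policy and the following property. Under every optimal policy, a certain agent visits two fixed nodes with positive long-run frequencies whose ratio is $(3-\sqrt5)/2$. In particular, its sequence of nodes is not eventually periodic. □

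**Theorem 3.** (Undecidability). No algorithm decides, given an instance with seven agents and a periodic policy with rational visit times, whether the policy is optimal. This holds

- for (I), with integer data;
- for (E), with rational scan and travel times and with every $\mathrm e^{-\lambda_i}$ rational, except for one that is algebraic. □

## 4. A TIMETABLE APPROACH TO COMPUTING WITH DELAYS

We first define an abstract problem about delays and then realize it by a monitoring instance.

### 4.1 Programs

A *program* is a finite, weakly connected directed multigraph in which every state has an outgoing arc. Each arc $a$ carries

- even numbers $n_0(a),n_1(a),n_2(a)\ge202$, whose sum does not depend on $a$;
- *offsets* $b_k^j(a)\in\mathbb Q\cup\{-\infty\}$ for $j\in\{0,1,2\}$ and $1\le k\le n_j(a)$, which are zero for $k\le9$;
- at most one *guard*, which is an ordered pair $(j,j')$ with $j\ne j'$;
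- a *bonus* $B(a)\ge0$.

Offsets and bonuses are zero unless specified. The *shape* of a program consists of these data without the values of the finite offsets and of the positive bonuses.

Paths may repeat arcs, and each occurrence of an arc is a *round*. A round of arc $a$ appends $n_j(a)$ *sites* to *chain* $j$. Each site has a pair of *displacements* $z=(u,v)\in[-1,1]^2$. Displacements are *feasible* if in every round

$$u_k^j\ge v_{k-1}^j+b_k^j,\qquad\text{and}\qquad v_6^{j'}\ge u_7^j\ \text{ if the arc has guard }(j,j').\tag{3}$$

The first constraint is called *link* $k$. Link 1 refers to the last site of the preceding round, if there is one.

In case (I), odd sites have weight $9w$ and even sites have weight $5w$. In case (E), all sites have one rate $\lambda$, and $w=\lambda^2$. An odd site with gap cost $c$ has the cost

$$\ell(u,v)=c(P/3+u)+c(P/3+v-u)+c(P/3-v)-3c(P/3)\ge0 .$$

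For an even site, $u$ and $v$ are exchanged on the right side. In case (I), $\ell=w_i(u^2-uv+v^2)$.

The *energy* $E(\pi)$ of a finite path $\pi$ is the minimum of $\sum\ell-\sum B$ over feasible displacements.

We call displacements $\bar z_k=(\bar u_k,\bar v_k)$ on consecutive sites of a chain an *equilibrium* if the links between these sites hold with equality and $\nabla\ell_k(\bar z_k)=(p_k,-p_{k+1})$ for some numbers $p_k\ge0$. An equilibrium need not satisfy the guards.

**Lemma 4.** If $\bar z$ is an equilibrium on sites $k_0,\dots,k_1$ and $z$ is feasible, then

$$\sum_k\ell_k(z_k)\ge\sum_k\ell_k(\bar z_k)+\frac w6\sum_k|z_k-\bar z_k|^2-\frac3{2w}\big(p_{k_0}^2+p_{k_1+1}^2\big).$$

When this is summed over the chains, each guard that the equilibria violate by $d>0$ contributes at least $wd^2/12$ to the middle term.

*Proof.* By (1), $\ell_k(z_k)\ge\ell_k(\bar z_k)+\nabla\ell_k(\bar z_k)\cdot(z_k-\bar z_k)+\frac w3|z_k-\bar z_k|^2$. After summing, each interior $p_k$ multiplies $u_k-v_{k-1}-b_k\ge0$. The two boundary terms are bounded by $|px|\le wx^2/6+3p^2/(2w)$. The two variables of a violated guard have squared deviations summing to at least $d^2/2$, and different guards involve different variables. □

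### 4.2 The monitoring instance

There are six *workers* $X_j,Y_j$, $j\in\{0,1,2\}$, and a pace agent $Z$. In this subsection and Appendix A, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the shape and are computable from it. We write $x\ll y$ if $x/y$ is below a sufficiently small constant of this kind.

*Sites and beacons.* A round has local times in $[0,P)$. Chain $j$ has one site at the midpoint of each of the 200 intervals $(k/2,(k+1)/2)$, with two exceptions.

- The interval $(2,2.5)$ contains sites 5, 6, 7. Their times are $2.3,\,2.35,\,2.4$ if $j$ is the second index of the arc's guard, and $2.1,\,2.15,\,2.2$ otherwise.
- The interval $(3,3.5)$ contains $n_j(a)-201$ equally spaced sites.

Worker $X_j$ has its own *beacons* at the local times $k+\frac12$, and $Y_j$ has its own beacons at the integer local times. All sites and beacons are nodes. Those with local time in $[0,1]$ are common to all arcs leaving the same state. The others belong to a single arc.

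Given a path, the *nominal timetable* of its round $r$ is as follows. Worker $X_j$ visits its beacons and the sites of chain $j$ at times $rP+s$, where $s$ is their local time. Worker $Y_j$ visits its beacons and the same sites at times $rP+s+P/3$. Under a guard $(j,j')$, worker $X_j$ replaces $X_{j'}$ at sites 6 and 7 of chain $j'$.

*Checkpoints and bonus nodes.* For each worker $l\ne X_0$ and each ordered pair of distinct arcs $(a,a')$, add a *checkpoint*. It is visited by $X_0$ in rounds of $a$, and by $l$ in rounds of $a'$. Both visits have the same nominal time in $rP+(50.35,50.45)$, and different checkpoints have different rational times.

For each arc with $B(a)>0$, add a *bonus node* that $X_0$ visits at time $rP+60.4$ in rounds of $a$. Its parameter is chosen so that $m_i=B(a)$, that is,

$$2500w_i=B(a)\ \text{ in case (I)},\qquad(1-\mathrm e^{-50\lambda_i})^2=B(a)\ \text{ in case (E)}.\tag{4}$$

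Every half-unit interval contains an odd number of sites of each chain. It follows that each odd link is a single leg of an $X$-worker, and each even link is a single leg of a $Y$-worker. We say that this worker *carries* the link. A guard $(j,j')$ is a single leg of $X_j$.

Choose a rational $\delta$ with $0<\delta\le0.01$ such that all nominal legs last at least $2\delta$. Then choose positive rationals $\eta\ll\delta$ and $\sigma\ll\eta^2$.

*The pace agent.* Agent $Z$ visits every node once per period $P$. It visits a site $P/3$ before the site's nominal $X$-visit, and any other node above $P/2$ before that node's nominal visit. It also visits 100 private *posts*, at the integer times.

For each node $i$ other than a post, shift all nominal times at $i$ by a rational $\xi_i\in(0,\sigma)$, so that the times of $Z$ are distinct modulo $P$. The graph of $Z$ is the cycle through all nodes in this order, with leg lengths equal to the nominal durations. Its scan time is a rational $\varepsilon\le\sigma$ that is smaller than all these durations.

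*The workers' graphs.* Every worker has scan time $\delta$. Its edges join the nodes that it visits consecutively in the timetable of some path. An edge of nominal duration $d$ gets the leg length

- $d+b$, if it is a link with finite offset $b$ carried by this worker;
- $d$, if it is a guard;
- $d-\sigma$, otherwise.

*Weights.* Posts, beacons and checkpoints have weights $w_1,w_2,w_3$, where

$$w_2\ll\varepsilon w_1,\qquad w_3\ll\eta^2w_2,\qquad w\ll w_3.\tag{5}$$

We take these four numbers rational in case (I). In case (E) we take the corresponding numbers $\mathrm e^{-\lambda_i}$ rational.

Let $J^0$ be the cost per unit time of a nominal timetable with the workers' visits to bonus nodes omitted. It does not depend on the path, since all rounds contain equally many visits of each kind.

**Theorem 5.** (Realization of programs). Suppose that all finite offsets satisfy $|b|\le\sigma$ and that all bonuses are at most $w$.

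(a) Let an infinite path have feasible displacements of absolute value at most $\sigma/2$. Then there is a policy with

$$J=J^0+\limsup_{n\to\infty}\frac1{nP}\sum_{\text{first }n\text{ rounds}}\Big(\sum\ell-B\Big).$$

It is periodic if the path and the displacements are periodic.

(b) For every policy and every $T$, there are finite paths $\pi_1,\dots,\pi_m$ and disjoint intervals $I_1,\dots,I_m\subset[0,T]$ such that

$$C(T)\ge J^0T+\sum_{n=1}^m\big(E(\pi_n)+2w\big)+w\Big(T-\sum_{n=1}^m|I_n|\Big)-O(w_1).\tag{6}$$

During $I_n$, worker $X_0$ visits exactly its nominal sequence of nodes for $\pi_n$, or the reverse sequence. If $|\pi_n|$ is the number of rounds, then $P|\pi_n|-1\le|I_n|\le P|\pi_n|$.

*Proof of (a).* At odd sites, delay the $X$-visit by $u$ and the $Y$-visit by $v$. At even sites, delay the $Y$-visit by $u$ and the $X$-visit by $v$. Keep all other times nominal. On the legs of guards and of links with finite offset, (2) is exactly (3). All other worker legs have slack $\sigma$. Each site adds $\ell(u,v)$ to the nominal cost, and each bonus node saves $B$ by (4). □

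Part (b) is proved in Appendix A.

## 5. TWO PROGRAMS

In both programs, $\theta\le\sigma/10$ is a positive rational below a suitable absolute constant. In case (I), rational data can be made integer by rescaling time and weights.

### 5.1 An aperiodic optimum

*Proof of Theorem 2.* We first describe some equilibria for (I). Let nonnegative *signals* $s_k$ satisfy $s_{k+1}=s_k/3$ for odd $k$ and $s_{k+1}=s_k/5$ for even $k$. With zero offsets, $\bar z_k=(s_k,s_{k+1})$ is an equilibrium, with

$$p_k=15ws_k\ \ (k\text{ odd}),\qquad p_k=9ws_k\ \ (k\text{ even}).\tag{7}$$

Moreover, $\ell_k(\bar z_k)=\frac12(p_ks_k-p_{k+1}s_{k+1})$.

A *kick* at an odd site $k$ consists of the offsets $b_k=-\theta$ and $b_{k+1}=5\theta$. At such a site we instead put

$$s_{k+1}=s_k/3+3\theta,\qquad\bar z_k=(s_k-\theta,\ s_{k+1}-5\theta).$$

Substitution shows that this is again an equilibrium with (7), and that

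$$\ell_k(\bar z_k)=\tfrac12(p_ks_k-p_{k+1}s_{k+1})+\tfrac{135}2w\theta^2.\tag{8}$$

Thus the extra cost of a kick does not depend on the incoming signal.

The program has one state and two arcs, each with bonus $\frac{135}2w\theta^2$.

| Arc | $(n_0,n_1,n_2)$ | Guard | Kick |
|---|---|---|---|
| 0 | $(202,404,202)$ | $(1,0)$ | site 201 of chain 1 |
| 1 | $(202,202,404)$ | $(0,1)$ | site 201 of chain 0 |

Let $\beta=15^{-101}$. Encode an infinite word $\mathbf h=h_1h_2\cdots$ by $[\mathbf h]=\frac35\theta\sum_{k\ge1}h_k\beta^{k-1}$. This encoding preserves order. For a path $a_1a_2\cdots$, put $\mathbf h_r=a_ra_{r-1}\cdots a_1\mathbf f$.

Start the three chains with the signals $[\mathbf f],[\mathbf f],0$. By induction, the signals entering round $r+1$ are

$$[\mathbf h_r],\qquad[\varphi(\mathbf h_r)],\qquad0 .$$

All displacements are at most $5\theta$ in absolute value. By (8), their total $\sum\ell-\sum B$ over any finite path telescopes to $O(w\theta^2)$, with an absolute constant.

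Suppose that $\mathbf h$ first differs from $\mathbf f$ at position $k$. Both $\varphi(0)$ and $\varphi(1)$ begin with 0, so $\varphi(\mathbf h)$ agrees with $\mathbf f$ in at least its first $k$ letters. Comparing $\mathbf h$ with $\varphi(\mathbf h)$ is therefore the same as comparing $\mathbf h$ with $\mathbf f$, and is decided at the same position. Hence the equilibrium satisfies the guard of round $r$ exactly when

$$a_r=0\text{ and }\mathbf h_{r-1}\ge\mathbf f,\qquad\text{or}\qquad a_r=1\text{ and }\mathbf h_{r-1}\le\mathbf f.\tag{9}$$

We can always choose $a_r$ to satisfy (9). Theorem 5(a) then gives a policy with $J=J^0$.

Now let $\pi$ be any finite path, and fix $L\ge3$. Call round $r$ *faulty* if (9) fails and $\mathbf h_{r-1}$ differs from $\mathbf f$ within the first $L$ letters. Its guard is then violated by at least $\theta\beta^L$. If $\pi$ has $F_L(\pi)$ faulty rounds, Lemma 4 gives

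$$E(\pi)\ge-w+\tfrac1{12}w\theta^2\beta^{2L}F_L(\pi).\tag{10}$$

By (6), every policy has $J\ge J^0$. So $J^0$ is the optimal value, and it is attained.

We next count the rounds of arc 1, using the standard extremal role of $0\mathbf f$ and $1\mathbf f$ for Sturmian words [16]. If round $r$ is not faulty, the first $L+1$ letters of $\mathbf h_r$ lie lexicographically between those of $0\mathbf f$ and $1\mathbf f$.

Cut $\mathbf h_r$ after its first difference from $1\mathbf f$, or after $L+1$ letters if there is none by then. This gives a prefix whose density of ones is at most $\alpha+1/L$. Using $0\mathbf f$ instead gives a prefix of density at least $\alpha-1/L$. Remove prefixes of one of these two kinds repeatedly, and a single letter at each faulty round, until at most $L$ letters of $\pi$ remain. It follows that the number $N_1(\pi)$ of rounds of arc 1 satisfies

$$\big|N_1(\pi)-\alpha|\pi|\big|\le|\pi|/L+F_L(\pi)+L.\tag{11}$$

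For an optimal policy, (6) and (10) show that $m$, $\sum_nF_L(\pi_n)$ and $T-\sum_n|I_n|$ are all $o(T)$. Hence $\sum_n|\pi_n|=T/P+o(T)$. Since $L$ is arbitrary, (11) gives $\sum_nN_1(\pi_n)=\alpha T/P+o(T)$.

The visits of $X_0$ are at least $\delta$ apart, so only $o(T)$ of them lie outside the intervals $I_n$. Thus $X_0$ visits its beacon at local time $1/2$ with frequency $1/P$, and each of its beacons belonging only to arc 1 with frequency $\alpha/P$. □

### 5.2 Simulating a counter machine

Consider an infinite chain with sites $0,1,2,\dots$, in which link 1 has offset $\theta$ and all later links have offset zero. The next lemma is proved in Appendix B.

**Lemma 6.** In both cases (I) and (E), this chain has an equilibrium with $p_0=0$ and all displacements at most $\theta$ in absolute value, such that for $k\ge1$

$$\bar z_k=(s_k,s_{k+1}),\qquad0<s_{k+1}\le s_k/2,\qquad p_k\le15ws_k,\qquad0<\ell_k(\bar z_k)\le9ws_k^2 .$$

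Its total cost $E_\infty=O(w\theta^2)$ is rational in case (I). In case (E) it is an algebraic number that can be computed exactly. □

*Proof of Theorem 3.* Given a two-counter machine, we build a program in which every arc *advances* one chain $j$. This means that $n_j=204$, while the other two numbers are 202. Let $\nu_j$ count the advances of chain $j$ in the completed rounds since the start of the latest restart round, defined below. The counters are represented by $\nu_1-\nu_0$ and $\nu_2-\nu_0$.

- To increment counter $j$, use one arc that advances chain $j$.
- To decrement it, use two arcs that advance the other two chains.
- To *test* $\nu_j\ge\nu_{j'}$, use three arcs that advance each chain once, with the guard $(j,j')$ on the first.

The zero branch of an instruction tests $\nu_0\ge\nu_j$. The other branch decrements and then tests $\nu_j\ge\nu_0$.

After the halting state come the *closing tests* $\nu_0\ge\nu_1$, $\nu_1\ge\nu_2$, $\nu_2\ge\nu_0$, and then the *restart* arc. This arc has bonus $B=3E_\infty\le w$, and has $b_{10}^j=-\infty$ and $b_{11}^j=\theta$ for all $j$. It advances chain 0. Two arcs advancing chains 1 and 2 then lead to the initial state.

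Finally, add an arc from the initial state to a new state whose only outgoing arc is an unguarded loop. The nominal timetable of this loop is a periodic policy with rational times and $J=J^0$. We claim that it is optimal exactly when the machine does not halt.

A *block* consists of the sites from site 10 of one restart round to site 9 of the next. Renumber these sites from 0 in each chain, and give them the equilibrium of Lemma 6. Since $s_k$ is strictly decreasing, this equilibrium satisfies a guard $(j,j')$ exactly when $\nu_j\ge\nu_{j'}$. So it satisfies all guards of a block exactly when the block follows a halting computation of the machine.

Suppose that the machine halts, and repeat its block forever. The equilibrium is feasible. Its cost per block is strictly less than $B=3E_\infty$, because the chains are finite. Theorem 5(a) gives a periodic policy with $J<J^0$.

Now consider a block in which some test fails. Let $L_j$ be the number of sites of chain $j$ in the block, and let $L=\min_jL_j$. There is a failed test $\nu_j\ge\nu_{j'}$ with $L_j=L$. Indeed, if all $L_j$ are equal, any failed test will do, and otherwise one of the closing tests is of this kind.

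The guard of this test involves a site $k\le L-10$ of chain $j$. It is violated by at least

$$s_k-s_{k+2}\ge\tfrac34\,2^{10}s_L .$$

Truncating a chain removes at most $12ws_L^2$ from $E_\infty$, and the boundary term in Lemma 4 is at most $338ws_L^2$. Thus all feasible displacements of the block satisfy

$$\sum\ell\ \ge\ 3E_\infty-1050\,ws_L^2+\frac w{12}\Big(\tfrac34\,2^{10}s_L\Big)^2\ >\ B .$$

If the machine does not halt, this applies to every block. A path with $t\ge1$ restart rounds contains $t-1$ blocks, and $\ell\ge0$ at all other sites. Therefore $E(\pi)\ge-B\ge-w$ for every path $\pi$, and (6) gives $J\ge J^0$ for every policy. This proves the claim.

The instance is computable from the machine. By (4) and Lemma 6, its data have the stated form. □

## 6. CONCLUSION AND FUTURE WORK

We showed that exact long-run optimality is undecidable for seven heterogeneous agents with adjustable speed, both for Poisson event detection and for weighted average idleness. For idleness, integer data can also force every optimal policy to be aperiodic.

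The constructions use agent-specific graphs, widely separated weights, and the freedom to slow down. We make no claim about identical agents, or about the model in which (2) holds with equality. We also do not know whether Theorem 2 has an analogue for event detection with algebraic data.

## Appendix A. PROOF OF THEOREM 5(b)

The *excess* of a class of nodes is its cost minus its share of $J^0T$. Costs are nonnegative. So discarding a time interval of length $t$ loses at most $O(w't)$ of excess for a class of weight at most $w'$. Bonus nodes have weight at most $w$, by (4). We treat the classes in order of decreasing weight.

**Posts.** Let $c$ be the gap cost of a post, and put $r(g)=c'(P)g-c(g)$. This concave function has the maximum

$$\kappa=r(P)=\int_0^Psc''(s)\,\mathrm ds\ge4950w_1 ,$$

and it satisfies $r(g)\le100w_1g\le\kappa g/49$. The excess of the posts is $\kappa T-\sum r(g)$, where the sum is over their gaps, including the final incomplete ones.

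A *step* of $Z$ is the passage between consecutive visits to posts. If it lasts $\Delta$ and closes a gap $g$, its *loss* is $\kappa\Delta-r(g)$. Up to $O(w_1)$, the excess is at least the total loss plus $\kappa$ times the time in no step. The losses are bounded as follows.

- A step back to the same post has $g=\Delta\ge\varepsilon$, and loses at least $\kappa\Delta/2$.
- A step to an adjacent post has $\Delta\ge1$, and loses at least $\kappa(\Delta-1)$.
- If such a step reverses the preceding one and both last less than $1+\varepsilon$, then $g<4$, and it loses at least $\kappa/2$.

From left to right, group the steps into maximal *stretches* of consecutive steps in one direction whose total delay $\sum(\Delta-1)$ is less than $\varepsilon$. A step in no stretch loses $\Omega(\varepsilon w_1\max\{1,\Delta\})$. Each stretch but the last, together with the step after it, loses $\Omega(\varepsilon w_1)$. Let $S$ be the number of stretches plus the time outside them. Then

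$$\text{excess of posts}\ \ge\ \Omega(\varepsilon w_1)S-O(w_1).\tag{A.1}$$

Within a stretch, $Z$ follows its cycle without extra legs, since any extra leg takes at least $\varepsilon$. Delete the delay of each of its legs from the time axis. This only shortens gaps, and each worker then violates (2) by less than $\varepsilon$ in total.

If $Z$ moves backwards, reverse time. This preserves gap costs and, by symmetry, the constraints (2). After a translation, $Z$ follows its nominal timetable exactly. From now on we work in these normalized stretches. Their boundaries and the deleted time affect the excess of a class of weight $w'$ by $O(w')$ per stretch.

**Beacons.** Fix a worker and a stretch. A *step* is now the passage between consecutive visits of this worker to beacons. Let $\Delta$ be its duration. Let $\zeta,\zeta'\in[-P/2,P/2]$ be the deviations of its first and last visit from their nominal times, modulo $P$.

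Let $m_2$ be the number $m_i$ of Lemma 1 for a beacon, and let $Gm_2$ be the saving of the last visit of the step. The nominal saving is $m_2$ per unit time. Up to $O(w_2)$, the excess is therefore at least $m_2\sum(\Delta-G)$, plus $m_2$ times the time in no step.

Choose a 1-Lipschitz function $H$ on $\mathbb R/P\mathbb Z$ with $|H|\le\eta$ and with $H(\zeta)=\zeta$ for $|\zeta|\le\eta$. Give a visit to beacon $i$ the bounded potential $\Phi=\xi_i+H(\zeta)+q(\zeta)/2$. The sum of the quantities

$$\Lambda=\Delta-G-(\Phi'-\Phi)$$

differs from $\sum(\Delta-G)$ by $O(1)$.

Call a step *regular* if it leads to a successor beacon in a timetable, $\Delta<5/4$, and $|\zeta|,|\zeta'|\le\eta$. We claim that regular steps have $\Lambda\ge0$, and that all other steps have $\Lambda=\Omega(\eta^2\max\{1,\Delta\})$.

A step back to the same beacon has $\Delta\ge\delta/2$ and $G\le\Delta/24$. Since $q$ is $\frac1{26}$-Lipschitz on $\mathbb R/P\mathbb Z$,

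$$\Lambda\ge\Delta-\Delta/24-\Delta/52-2\eta\ge\Delta/2 .$$

For a step from beacon $i$ to a different beacon $i'$, put $d=\Delta-1-(\xi_{i'}-\xi_i)$. Lemma 1 gives

$$\Lambda\ge d-\big(H(\zeta')-H(\zeta)\big)+\tfrac12\big(q(\zeta)+q(\zeta')\big).$$

If $\Delta\ge5/4$, this is at least $\Delta/10$. Suppose that $\Delta<5/4$. Apart from beacons, the graph of a $Y$-worker does not branch, and that of an $X$-worker branches only at sites 1 and 2 of a state. Passing there between two incoming branches, or between two outgoing ones, takes at least $3/2-O(\sigma)$ from beacon to beacon. So $i'$ is a predecessor or a successor of $i$, and $d\ge-O(\sigma)$.

- For a predecessor, $\zeta'-\zeta\equiv\Delta+1+O(\sigma)$ modulo $P$. Thus $\max\{|\zeta|,|\zeta'|\}\ge0.9$, and $\Lambda\ge q(0.9)/2-O(\eta)$.
- For a successor, $\zeta'-\zeta\equiv d$. The term $d-(H(\zeta')-H(\zeta))$ is zero if the step is regular, and is always at least $d-|d|\ge-O(\sigma)$. So $\Lambda\ge0$ for a regular step, and $\Lambda\ge q(\eta)/2-O(\sigma)$ otherwise.

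This proves the claim. In a regular step, the worker has no time for an extra leg, because $\eta\ll\delta$. It follows the timetable, and each visit is within $2\eta$ of its nominal time.

Call round $r$ of a stretch *regular* if $[(r-2)P,(r+4)P]$ is covered by regular steps of all six workers. Let $R$ be the total number of other rounds that meet the stretches. The claim gives

$$\text{excess of beacons}\ \ge\ \Omega(\eta^2w_2)R-O(w_2)S.\tag{A.2}$$

**Checkpoints.** For each remaining node, assign to round $r$ the interval between consecutive visits of $Z$ that contains the node's nominal worker times for round $r$. In a regular round, each worker follows the timetable of some arc, and no other worker visits fall in the assigned intervals. The number of checkpoint visits is then nominal, so their excess is nonnegative by Lemma 1.

Call a regular round *good* if all workers follow the same arc. Otherwise, $X_0$ and another worker visit a common checkpoint within $4\eta$ of each other. By Lemma 1, the later visit saves less than half of its nominal amount. If $D$ regular rounds are not good, then

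$$\text{excess of checkpoints}\ \ge\ \Omega(w_3)D-O(w_3)(R+S).\tag{A.3}$$

**Sites and bonus nodes.** The maximal sequences of good rounds define paths $\pi_n$. In these rounds, the excess of a visited site is $\ell$ evaluated at the observed displacements, and each bonus node saves at most its bonus.

The observed displacements satisfy (3) up to a total violation of $O(\varepsilon)$ per stretch. The constraints (3) form disjoint directed paths of at most three inequalities each. Raising the variables along these paths restores feasibility at a cost of $O(w)$ per stretch. Therefore

$$\text{excess of sites and bonus nodes}\ \ge\ \sum_nE(\pi_n)-O(w)(D+R+S).\tag{A.4}$$

Let $I_n$ be the interval of original time spanned by the visits of $X_0$ in $\pi_n$. Its first and last local times are $1/4$ and $P-1/4$, so $|I_n|$ is as stated. Both the number of paths and $T-\sum_n|I_n|$ are $O(D+R+S)$.

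Add (A.1)–(A.4). By (5), the resulting coefficients of $S$, $R$ and $D$ exceed any prescribed shape-dependent multiple of $w$. This proves (6). □

## Appendix B. PROOF OF LEMMA 6

In case (I), use the signals of Section 5.1 with $s_1=\theta/3$, and put $\bar z_0=(-\theta/3,-2\theta/3)$. Then $\nabla\ell_0(\bar z_0)=(0,-15ws_1)$, and $E_\infty=\frac52w\theta^2$. The stated bounds follow from (7).

In case (E), the chain has exponential interactions. We solve it through a conserved quantity, in the manner familiar from Toda lattices [18]. At site $k$ put

$$x=\mathrm e^{(-1)^k\lambda u},\qquad y=\mathrm e^{-(-1)^k\lambda v},\qquad\rho=\mathrm e^{-\lambda P/3}.$$

Then $\ell_k=\rho\big(x+y+\frac1{xy}-3\big)$, and

$$\nabla\ell_k=(-1)^k\rho\lambda\Big(x-\frac1{xy},\ \frac1{xy}-y\Big).$$

Near $x=1$, define

$$Q(x)=(x-1)\sqrt{1+2/x},\qquad F(x)=\frac1{x(x-Q(x))},\qquad V(x)=\frac{(x+2)^{3/2}}{\sqrt x}.$$

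We have $xV'(x)=Q(x)$, $F(1)=1$ and $F'(1)=\sqrt3-2$. The expression

$$\Big(x-\frac1{xy}\Big)^2-Q(x)^2=3+\frac1{x^2y^2}-\frac2x-\frac2y$$

is symmetric in $x$ and $y$, and it vanishes for $y=F(x)$. Along this curve, the analytic functions $y-1/(xy)$ and $-Q(y)$ therefore have equal squares. Both have derivative $2\sqrt3-3\ne0$ at $x=1$, so they coincide near 1. Thus, for $y=F(x)$,

$$x-\frac1{xy}=Q(x),\qquad y-\frac1{xy}=-Q(y),\qquad x+y+\frac1{xy}-3=V(x)-V(y).\tag{B.1}$$

The last identity follows from the first two by differentiation, since both sides vanish at $x=1$.

Let $x_1\in(\mathrm e^{-\lambda\theta},1)$ solve

$$y_0-y_0^{-1/2}+Q(x_1)=0,\qquad\text{where }y_0=x_1\mathrm e^{\lambda\theta}.$$

The left side is strictly increasing in $x_1$ and changes sign on this interval, so the solution is unique. Since $\mathrm e^{\lambda\theta}$ is algebraic, $x_1$ is an algebraic number that can be computed exactly.

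Give site 0 the coordinates $(x,y)=(y_0^{-1/2},y_0)$. For $k\ge1$, put $x_{k+1}=F(x_k)$ and $s_k=(-1)^k\lambda^{-1}\ln x_k$. Then $0<s_1<\theta$, $\bar v_0=s_1-\theta$ and $\bar u_0=\bar v_0/2$. By (B.1), this is an equilibrium with $p_0=0$ and $p_k=(-1)^k\rho\lambda Q(x_k)$.

As $\lambda\theta\to0$, we have $s_{k+1}/s_k\to2-\sqrt3$ and $p_k/(\rho ws_k)\to\sqrt3$, uniformly in $k$. Together with $\ell(u,v)\le w(u^2-uv+v^2)$ and strict convexity, this gives the stated bounds. Finally, (B.1) telescopes to

$$E_\infty=\rho\Big(y_0+2y_0^{-1/2}-3+V(x_1)-3\sqrt3\Big),$$

which is algebraic. □
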